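\documentclass[12pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\begin{center}
{\Large\bf Weighted allocations for almost every gap-free portfolio: Euler's formula, normal limits, and minimax rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Inference for weighted capital allocations, and the formula that identifies the derivative of the value-at-risk with a conditional expectation, have rested on smoothness of the joint law of the risks. We show that almost every portfolio can do without it. Fix a confidence level and let a business line have a finite mean. We prove the formula for almost every exposure at which there is no gap at the quantile, a condition that only bounds certain probabilities from below. We also prove that the concomitant-based estimator of a weighted allocation is asymptotically normal for almost every exposure, provided that the weight has locally bounded variation, its growth is matched by at least two moments of the line, and there is no gap at the levels where the weight is irregular. Both conclusions can fail on any prescribed null subset of a bounded interval. For $d$ lines whose density is only known to be bounded above and away from zero on a ball, the minimax rate for the value-at-risk allocation, in root mean square over portfolios, is shown to be $n^{-(d-2)/(2d-2)}$.

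\medskip
\noindent
{\it Key words and phrases:} weighted allocation, Euler allocation, value-at-risk, concomitant, asymptotic normality, minimax rate.

\medskip
\noindent
{\it 2020 MSC:} Primary: 62G05, 62G20; Secondary: 62C20, 62P05.
\end{abstract}

\section{Introduction}

The Euler principle allocates capital to a business line by differentiating the company's risk measure with respect to the exposure to that line (e.g., Tasche, 2008). For distortion risk measures it leads to weighted allocations (Furman and Zitikis, 2008). For the value-at-risk (VaR) it leads to the conditional expectation of the line given that the aggregate equals its VaR. Statistical theory for these quantities relies on regularity of the regression of the line on the aggregate. Building on Bhattacharya (1974) and Yang (1981), Gribkova and Zitikis (2017) proved asymptotic normality of a concomitant-based estimator when this regression has locally bounded variation and is continuous at the jumps of the weight. Local regularity also underlies later results on the tail conditional allocation (Gribkova et al., 2022) and on the VaR allocation (Asimit et al., 2019; Gribkova et al., 2023). The conditional-expectation formula itself has been established for smooth models (Gouri\'eroux et al., 2000; Hong, 2009). Tasche (2000), who sought very general hypotheses, needs a continuous conditional density of one line given the others. The related differentiability results of Feng et al. (2024) need a density that is continuous at almost all points of the relevant level set.

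Conditions of this kind cannot be verified from data, and for an arbitrary pair of random variables they cannot simply be deleted. The aggregate, however, is a linear combination of the lines. We show that this structure by itself produces the required regularity for almost every choice of exposures. What remains is a moment condition and a lower bound on the mass next to the quantile, which we call the absence of a gap. Under these, Euler's formula for the VaR and the central limit theorem for weights of locally bounded variation hold for almost every exposure, even if the law is singular or has atoms. When $d\ge3$ lines have a density that is bounded above and below on a ball, the regularity becomes quantitative, and we determine the optimal rate at which the VaR allocation of a typical portfolio can be estimated. It approaches the parametric rate as $d$ grows.

Let $X$ be the loss per unit of exposure in one line, and let $Y$ be the loss in the rest of the company. With exposure $s\in\mathbb{R}$, the aggregate loss is
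\[
Y_s=Y+sX .
\]
Denote its cdf by $F_s$ and its quantile function by $Q_s(t)=\inf\{y:F_s(y)\ge t\}$, so that $Q_s(p)$ is the VaR at level $p$. To allow for atoms we use the distributional transform
\[
U_s=F_s(Y_s-)+V\big(F_s(Y_s)-F_s(Y_s-)\big),
\]
where $V$ is uniform on $(0,1)$ and independent of $(X,Y)$. Then $U_s$ is uniform and $Y_s=Q_s(U_s)$ almost surely (R\"uschendorf, 2009). For a weight function $w$ with $\int_0^1w(t)\dd t=1$, the weighted allocation per unit of exposure is
\[
\Pi_w(s)=\E[Xw(U_s)].
\]
The weight $w(t)=\one\{t>p\}/(1-p)$ gives the tail conditional allocation.

Given $n$ independent copies of $(X,Y,V)$, arrange them in increasing order of $Y_s$, breaking ties by $V$. This is the order of the $U_s$-values. Let $X_{[1:n]},\dots,X_{[n:n]}$ be the resulting concomitants. The estimator of Gribkova and Zitikis (2017) is
\[
\widehat\Pi_w(s)=\frac1n\sum_{k=1}^nX_{[k:n]}\,w\Big(\frac{k}{n+1}\Big).
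\]
Its behaviour is governed by the functions
\[
G_s(t)=\E[X\one\{U_s\le t\}],\qquad g_s(t)=\frac{\partial}{\partial t}G_s(t),
\]
the latter being defined wherever the derivative exists. By Lebesgue's theorem, $g_s(t)$ exists at almost every level $t$ and is a version of $\E[X\mid Y_s=Q_s(t)]$. This is of no help at a level $p$ fixed by a regulator, because the line $t=p$ is a null set in the $(s,t)$-plane. Our task is to obtain differentiability along that line.

The results are stated in Section \ref{s2} and proved in Section \ref{s3}. We write $\E[W;A]$ for $\E[W\one_A]$ and $|\dd w|$ for the total variation measure of $w$. The letters $c$ and $C$ stand for positive finite constants that may change from one appearance to the next. Unless another measure is named, ``almost every'' refers to Lebesgue measure or to the uniform measure on the sphere.

\section{Main results}
\label{s2}

We say that there is \emph{no gap at $(s,p)$}, with constant $R\ge1$, if for all $0<h\le1/R$,
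\begin{equation}
\label{nogap}
\begin{split}
\P\big(|X|\le R,\ U_s>p,\ Y_s\le Q_s(p)+h\big)&\ge h/R,\\
\P\big(|X|\le R,\ U_s\le p,\ Y_s\ge Q_s(p)-h\big)&\ge h/R .
\end{split}
\end{equation}
There is \emph{no gap on a set $J$} of levels if one constant serves all $p\in J$.

For bounded $X$, the condition says that $Q_s(t)-Q_s(p)=O(|t-p|)$ when $t\to p$, which is the usual requirement for root-$n$ consistency of the empirical VaR. For any $X$, it holds when $p$ lies strictly inside a jump of $F_s$. It holds for every $s$ and on every compact $J\subset(0,1)$ if the law of $(X,Y)$ is carried by an open convex set on which its absolutely continuous component has a density locally bounded away from zero. That density may be nowhere continuous, and the singular component is arbitrary.

\begin{theorem}
\label{t1}
Let $\E|X|<\infty$ and fix $p\in(0,1)$. For almost every $s$ such that there is no gap at $(s,p)$, the following three quantities exist, are finite, and coincide:
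\begin{equation}
\label{euler}
\frac{\partial}{\partial s}Q_s(p)=g_s(p)=\lim_{h\downarrow0}\E\big[X\,\big|\,|Y_s-Q_s(p)|\le h\big].
\end{equation}
\end{theorem}

No density of $Y_s$ is assumed, and none need exist. The proof follows the outcomes that cross the VaR as $s$ increases. Those crossing upwards have larger values of $X$ than those crossing downwards, and the two groups have equal mass. For finitely many lines in the plane, this observation is familiar from the study of halving lines and $k$-levels (Lov\'asz, 1971; Dey, 1998). We use it to build a family of monotone functions of $s$, whose derivatives then describe the distribution of $X$ near the quantile.

The theorem, together with a maximal inequality from its proof, gives the central limit theorem.

\begin{theorem}
\label{t2}
Let $\E|X|^r<\infty$ for some $r\in[2,\infty)$. Let $w$ be left-continuous and of bounded variation on compact subintervals of $(0,1)$. Suppose that there are a compact set $J\subset(0,1)$ and a number $\kappa<1/2-1/r$ such that
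\begin{equation}
\label{tail}
|\dd w|(t)\le C\big(t(1-t)\big)^{-1-\kappa}\dd t\quad\text{on }(0,1)\setminus J .
\end{equation}
Then, for almost every $s$ at which there is no gap on $J$, the derivative $g_s$ exists $|\dd w|$-almost everywhere, the random variable
\[
\psi=Xw(U_s)-\Pi_w(s)+\int_0^1g_s(t)\big(\one\{U_s\le t\}-t\big)\,\dd w(t)
\]
has mean zero and finite variance, and
\[
n^{1/2}\big(\widehat\Pi_w(s)-\Pi_w(s)\big)=n^{-1/2}\sum_{i=1}^n\psi_i+o_{\P}(1)\stackrel{law}{\to}\mathcal N\big(0,\E[\psi^2]\big),
\]
where $\psi_i$ is the value of $\psi$ at the $i$th observation.
\end{theorem}

On $J$ the weight may have infinitely many jumps and a singular part. Thus the theorem covers every non-decreasing weight, taken left-continuous, whose tails satisfy (\ref{tail}). Compared with Theorem 2.6 of Gribkova and Zitikis (2017), it asks nothing of the regression function or the conditional variance, and it does not need a continuous cdf. It does not cover their H\"older weights of unbounded variation. If $J$ is empty, the proof applies to every $s$. An example is $w(t)=\nu(1-t)^{\nu-1}$ with $\nu>1/2+1/r$.

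The choice $J=\{p\}$ gives the case of greatest practical interest.

\begin{corollary}
\label{c1}
Let $\E[X^2]<\infty$ and $w(t)=\one\{t>p\}/(1-p)$. For almost every $s$ such that there is no gap at $(s,p)$, and with $\theta$ denoting the common value in (\ref{euler}),
\[
n^{1/2}\big(\widehat\Pi_w(s)-\Pi_w(s)\big)\stackrel{law}{\to}\mathcal N\bigg(0,\frac{\mathbf{Var}[(X-\theta)\one\{U_s>p\}]}{(1-p)^2}\bigg).
\]
Moreover, if $\varepsilon_n\to0$ and $\liminf n^{1/2}\varepsilon_n>0$, then the average of those $X_{[k:n]}$ for which $p-\varepsilon_n<k/(n+1)\le p+\varepsilon_n$ converges to $\theta$ in probability.
\end{corollary}

The second statement supplies the only non-trivial ingredient of a standard error.

The no-gap condition cannot be dropped. If $X=Y$ and the quantile function of $Y$ jumps at $p$, then for every $s>-1$ the tail conditional allocation is estimated by a mean trimmed at a gap, whose limit is not normal (Stigler, 1973). Nor can ``almost every'' be improved.

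\begin{theorem}
\label{t3}
Let $p=1/2$ and $w(t)=2\cdot\one\{t>1/2\}$. For every null set $E_0\subset(-1,1)$ there is a bounded pair $(X,Y)$, with no gap at $(s,p)$ for any $|s|<1$, such that at every $s\in E_0$ neither derivative in (\ref{euler}) exists and $n^{1/2}(\widehat\Pi_w(s)-\Pi_w(s))$ has no normal limit.
\end{theorem}

Our results therefore make no claim about one prescribed portfolio. On the other hand, an exposure drawn from any density, however concentrated, avoids the exceptional set with probability one.

We next ask how fast the VaR allocation can be estimated. Let $\X$ be a vector of $d\ge2$ lines with $\E|\X|<\infty$, let $a$ be a vector of exposures, and let $q(a)$ be the $p$-quantile of $a\cdot\X$. Apply Theorem \ref{t1} to each coordinate and use Fubini's theorem. For almost every $a$ at which all lines satisfy (\ref{nogap}), the limit
\[
\theta(a)=\lim_{h\downarrow0}\E\big[\X\,\big|\,|a\cdot\X-q(a)|\le h\big]
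\]
exists and is the vector of partial derivatives of $q$. It is unchanged when $a$ is multiplied by a positive number, so we take $a$ in the unit sphere $\mathbb S$, with uniform measure $\dd a$.

We use the kernel estimator of Gouri\'eroux et al. (2000), with a particular kernel and bandwidth and with the sample split in two. Let $K$ be an even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$, and put $K_h(y)=K(y/h)/h$. Given independent copies $\X_1,\dots,\X_{2n}$, let $\widehat q$ be the $\lceil np\rceil$th smallest of $a\cdot\X_{n+1},\dots,a\cdot\X_{2n}$, and define
\begin{equation}
\label{kernel}
\widehat\theta(a)=\frac{\sum_{i=1}^n\X_iK_h(a\cdot\X_i-\widehat q)}{\sum_{i=1}^nK_h(a\cdot\X_i-\widehat q)},\qquad h=n^{-1/(d-1)},
\end{equation}
with $\widehat\theta(a)=0$ if the denominator vanishes. Let $\mathcal F_B$ be the class of densities that vanish outside the unit ball of $\mathbb R^d$ and take values in $[1/B,B]$ on it. These densities are merely measurable, and they have no gaps.

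\begin{theorem}
\label{t4}
Let $d\ge2$, $p\in(0,1)$, and $B\ge B_0(d,p)$ for a sufficiently large constant $B_0(d,p)$. There are $c$ and $C$, depending only on $d$, $p$ and $B$, such that for all large $n$,
\[
c\,n^{-\frac{d-2}{d-1}}\le\inf_{T}\sup_{f\in\mathcal F_B}\int_{\mathbb S}\E_f\big|T(a)-\theta(a)\big|^2\dd a\le C\,n^{-\frac{d-2}{d-1}},
\]
where the infimum is over all estimators based on $\X_1,\dots,\X_{2n}$. For $d\ge3$, the projection of $\widehat\theta(a)$ onto the unit ball attains this order.
\end{theorem}

The root mean square error is thus of order $n^{-1/4}$ for three lines and $n^{-2/5}$ for six. For two lines no estimator is uniformly consistent, although Corollary \ref{c1} gives consistency under each fixed law. The averaging over portfolios is essential. For a prescribed $a$ and a unit vector $e\perp a$, multiply the uniform density by $1\pm\frac12\mathrm{sign}(e\cdot x)$ on a thin slab around the quantile hyperplane. The two resulting laws are arbitrarily close in total variation, while their allocations differ by a constant.

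The upper bound uses the classical fact that projections of a square-integrable function gain $(d-1)/2$ derivatives on average (Natterer, 1986; Mattila, 2015). Evaluation at a prescribed quantile costs half a derivative, and the lower bound shows that this loss cannot be avoided.

For a fixed law, the bias at the minimax bandwidth turns out to be negligible, so no undersmoothing is needed.

\begin{theorem}
\label{t5}
Let $d\ge3$, and let $\X$ have a density $f$ such that $(1+|x|^3)f(x)$ is integrable and square integrable. For almost every $a\in\mathbb S$, the aggregate $a\cdot\X$ has a continuous density $f_a$, and the conditional covariance matrix $\Sigma_a(y)$ of $\X$ given $a\cdot\X=y$ has a continuous version on $\{f_a>0\}$. For almost every $a$ with $f_a(q(a))>0$, the vector $\theta(a)$ exists, consists of the partial derivatives of $q$, and satisfies
\[
n^{\frac{d-2}{2d-2}}\big(\widehat\theta(a)-\theta(a)\big)\stackrel{law}{\to}\mathcal N\bigg(0,\frac{\|K\|_2^2}{f_a(q(a))}\,\Sigma_a(q(a))\bigg).
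\]
\end{theorem}

\section{Proofs}
\label{s3}

\paragraph{Proof of Theorem \ref{t1}.}

The proof has five parts. Write $q(s)=Q_s(p)$. For a given $s$, put $U=U_s$, $Z=|Y_s-q(s)|$, and
\[
A^+=\{U>p\},\qquad A^-=\{U\le p\},\qquad A^\pm_h=A^\pm\cap\{Z\le h\}.
\]
Let $S=1$ on $A^-$ and $S=-1$ on $A^+$. Inclusions between events are understood up to null sets.

\paragraph{\it Part 1: crossings.}
For $\tau\ne0$, let $\theta_\tau=(q(s+\tau)-q(s))/\tau$, and let $D_\tau$ be the event that exactly one of $U_s$ and $U_{s+\tau}$ exceeds $p$. We have
\[
Y_{s+\tau}-q(s+\tau)=\tau(X-\theta_\tau)-SZ .
\]
The left-hand side is non-negative when $U_{s+\tau}>p$ and non-positive otherwise. Hence
\begin{equation}
\label{sand}
\{Z<S\tau(X-\theta_\tau)\}\subset D_\tau\subset\{Z\le S\tau(X-\theta_\tau)\}.
\end{equation}
Since $\one\{U_{s+\tau}>p\}-\one\{U_s>p\}=S\one_{D_\tau}$ has mean zero,
\begin{equation}
\label{bal}
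\P(D_\tau\cap A^+)=\P(D_\tau\cap A^-).
\end{equation}

For a non-decreasing $\varphi$ with $\varphi(X)$ integrable, let $\Phi_\varphi(s)=\E[\varphi(X);U_s>p]$. By (\ref{bal}),
\[
\Phi_\varphi(s+\tau)-\Phi_\varphi(s)=\E\big[S(\varphi(X)-\varphi(\theta_\tau));D_\tau\big].
\]
By (\ref{sand}), $S\tau(\varphi(X)-\varphi(\theta_\tau))\ge0$ on $D_\tau$. Therefore
\begin{equation}
\label{key}
\frac{\Phi_\varphi(s+\tau)-\Phi_\varphi(s)}{\tau}=\frac1{|\tau|}\E\big[|\varphi(X)-\varphi(\theta_\tau)|;D_\tau\big].
\end{equation}
In particular, every $\Phi_\varphi$ is non-decreasing.

Take $\varphi(x)=x$, and let $\Lambda=\Lambda(s,p)$ be the supremum of (\ref{key}) over $\tau\ne0$. Thus
\begin{equation}
\label{lam}
\E\big[|X-\theta_\tau|;D_\tau\big]\le\Lambda|\tau| .
\end{equation}
The total increase of this $\Phi_\varphi$ is at most $2\E|X|$, so the Hardy--Littlewood maximal inequality gives
\begin{equation}
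\label{weak}
\mathrm{Leb}\{s:\Lambda(s,p)>\lambda\}\le C\,\E|X|/\lambda
\end{equation}
with an absolute constant $C$.

\paragraph{\it Part 2: two bounds.}
Suppose that $\Lambda<\infty$ and that there is no gap at $(s,p)$, with constant $R$. Put $L=R+(R\Lambda)^{1/2}$. We claim that
\begin{equation}
\label{lip}
|\theta_\tau|\le L\quad\text{for }0<|\tau|\le1/(RL),
\end{equation}
and that
\begin{equation}
\label{far}
\E\big[|X|;\,|X|>T,\,Z\le h\big]\le16\Lambda h/T\quad\text{for }T\ge2L,\ 0<h\le1/R .
\end{equation}

To prove (\ref{lip}), suppose that $|\theta_\tau|=R+y$ with $y>0$. Consider the one of $A^+$ and $A^-$ on which $S\tau\theta_\tau<0$. By (\ref{sand}), its intersection with $\{|X|\le R,\,Z<|\tau|y\}$ lies in $D_\tau$, and $|X-\theta_\tau|\ge y$ there. Hence (\ref{nogap}) and (\ref{lam}) give
\[
y\min\{|\tau|y,1/R\}/R\le\Lambda|\tau| .
\]
Either $y^2\le R\Lambda$, or $y\le R^2\Lambda|\tau|\le R\Lambda/L\le(R\Lambda)^{1/2}$. This proves (\ref{lip}).

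For (\ref{far}), let $k\ge0$ and $\tau_k=2h/(2^kT)$, which is at most $1/(RL)$. On the event $\{2^kT<|X|\le2^{k+1}T,\ Z\le h\}$, the numbers $X-\theta_{\pm\tau_k}$ have the sign of $X$ and absolute value at least $|X|/2>h/\tau_k$. By (\ref{sand}), one of $D_{\tau_k}$ and $D_{-\tau_k}$ occurs. By (\ref{lam}), the integral of $|X|$ over this event is at most $4\Lambda\tau_k$. Summation over $k$ gives (\ref{far}).

We also note that $A_h^+$ and $A_h^-$ correspond to intervals of $U$-values adjacent to $p$. Consequently, (\ref{nogap}) implies
\begin{equation}
\label{level}
\{|U-p|\le\varepsilon\}\subset\{Z\le R\varepsilon\}\quad\text{for }0<\varepsilon\le R^{-2}.
\end{equation}

\paragraph{\it Part 3: thin strips.}
By Stepanov's theorem (Federer, 1969, 3.1.9), a function is differentiable at almost every point at which its difference quotients are locally bounded. Combine this with (\ref{weak}), (\ref{lip}), and the almost everywhere differentiability of monotone functions. We find that almost every $s$ with no gap at $(s,p)$ has the following properties:
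\begin{itemize}
\item $\Lambda<\infty$, and $\theta_\tau$ converges to a finite limit $\theta=q'(s)$ when $\tau\to0$;
\item for every rational $x$, the function $\Phi_\varphi$ with $\varphi=\one_{(x,\infty)}$ has a finite derivative $m(x)$ at $s$.
\end{itemize}
Fix such an $s$. By (\ref{key}), when $\tau\to0$ from either side,
\begin{equation}
\label{flux}
\frac{\P(D_\tau,\,X>x)}{|\tau|}\to m(x)\ \text{ if }x>\theta,\qquad
\frac{\P(D_\tau,\,X\le x)}{|\tau|}\to m(x)\ \text{ if }x<\theta .
\end{equation}
By (\ref{lam}), $m(x)\le\Lambda/|x-\theta|$. We claim that for rational $x_-<\theta<x_+$, when $h\downarrow0$,
\begin{equation}
\label{strip}
\frac1h\E\big[X-\theta;A_h^+,X>x_+\big]\to m(x_+),\qquad
\frac1h\E\big[\theta-X;A_h^+,X\le x_-\big]\to m(x_-).
\end{equation}

Let $\theta<x<x'$ be rational, let $I=\{x<X\le x'\}$, and let $\eta>0$ be small. For negative $\tau$ close to zero, (\ref{sand}) gives
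\[
A^+_{|\tau|(x-\theta-\eta)}\cap I\subset D_\tau\cap I\subset A^+_{|\tau|(x'-\theta+\eta)}\cap I .
\]
By (\ref{flux}), $\P(D_\tau\cap I)/|\tau|\to\Delta:=m(x)-m(x')$. Hence all limit points of $\P(A_h^+\cap I)/h$ lie between $\Delta/(x'-\theta)$ and $\Delta/(x-\theta)$. All limit points of $\E[X-\theta;A_h^+\cap I]/h$ therefore lie between $\Delta/\rho$ and $\Delta\rho$, where $\rho=(x'-\theta)/(x-\theta)$. Summing over finer and finer rational partitions of $(x_+,T]$, with $T$ rational, we obtain
\[
\frac1h\E\big[X-\theta;A_h^+,\,x_+<X\le T\big]\to m(x_+)-m(T).
\]
Now let $T\to\infty$, and use (\ref{far}) and $m(T)\to0$. This proves the first half of (\ref{strip}). The second half follows in the same way with positive $\tau$.

\paragraph{\it Part 4: balance.}
Let $\delta=x_+-x_-$ and $\ell=\liminf_{h\downarrow0}\P(A_h^+)/h\in[1/R,\infty]$. For small $\tau>0$, relation (\ref{sand}) shows that
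\[
D_\tau\cap\{X>x_+\}\subset A^-,\qquad D_\tau\cap A^+\cap\{X>x_-\}\subset A^+_{\delta\tau}.
\]
Together with (\ref{bal}), this gives
\[
\P(D_\tau,\,X>x_+)\le\P(D_\tau,\,X\le x_-)+\P(A^+_{\delta\tau}).
\]
Dividing by $\tau$ and using (\ref{flux}), we get $m(x_+)\le m(x_-)+\delta\ell$. For small $\tau<0$, the same argument applies with the events $\{X>x_+\}$ and $\{X\le x_-\}$ interchanged. Hence
\begin{equation}
\label{mm}
|m(x_+)-m(x_-)|\le\delta\ell .
\end{equation}

\paragraph{\it Part 5: conclusion.}
Let $B_\varepsilon=\{p<U\le p+\varepsilon\}$ and $h=Q_s(p+\varepsilon)-q(s)$. For small $\varepsilon$ we have $0\le h\le R\varepsilon$ and
\[
A^+_{h'}\subset B_\varepsilon\subset A^+_h\quad\text{for all }0\le h'<h,
\]
the second inclusion being valid also when $h=0$. It follows that $\limsup_{\varepsilon\downarrow0}h/\varepsilon\le1/\ell$. It also follows that the two expectations in (\ref{strip}), with $B_\varepsilon$ in place of $A_h^+$, equal $h\,m(x_\pm)+o(\varepsilon)$. When $h=0$, both vanish by (\ref{strip}). Since $|X-\theta|\le\delta$ on $\{x_-<X\le x_+\}$,
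\[
\big|\E[X-\theta;B_\varepsilon]\big|\le\delta\varepsilon+h\,|m(x_+)-m(x_-)|+o(\varepsilon).
\]
If $\ell=\infty$, the middle term is $o(\varepsilon)$. If $\ell<\infty$, it is at most $\delta\varepsilon+o(\varepsilon)$ by (\ref{mm}). As $\delta$ can be arbitrarily small, $G_s$ has right derivative $\theta$ at $p$. Repeating Parts 3--5 with $A^-$ in place of $A^+$ and with the signs of $\tau$ reversed gives the left derivative. Thus $g_s(p)=\theta$.

Finally, the conditional expectation in (\ref{euler}) equals $(G_s(u_2)-G_s(u_1))/(u_2-u_1)$, where $u_1=F_s((q(s)-h)-)<p<u_2=F_s(q(s)+h)$. If $Y_s$ has no atom at $q(s)$, then $u_1,u_2\to p$ and the quotient tends to $\theta$. Otherwise it tends to the slope of $G_s$ on $[F_s(q(s)-),F_s(q(s))]$. This interval contains $p$ and $G_s$ is affine on it, so the slope is again $\theta$. Theorem \ref{t1} is proved.

\paragraph{Proof of Theorem \ref{t2}.}

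Let $H_s(t)=\E[|X|;U_s\le t]$ and
\[
M_s(t)=\sup_{u\ne t}\frac{H_s(u)-H_s(t)}{u-t}.
\]
Then $|G_s(u)-G_s(t)|\le M_s(t)|u-t|$, and so $|g_s(t)|\le M_s(t)$.

\paragraph{\it Part 1: choice of $s$.}
We show that, for almost every $s$ with no gap on $J$, the derivative $g_s$ exists $|\dd w|$-almost everywhere and
\begin{equation}
\label{int}
\int_0^1M_s(t)\big(t(1-t)\big)^{1/2}|\dd w|(t)<\infty .
\end{equation}

Outside $J$ this holds for every $s$. Indeed, $|\dd w|$ is absolutely continuous there, and $M_s\in L_r$ by the maximal theorem, because $H_s'\in L_r$. H\"older's inequality and (\ref{tail}) then apply, since $1/2+\kappa<1-1/r$.

Consider now $J$. The pairs $(s,t)$ at which there is no gap but $g_s(t)$ does not exist form a Borel set. By Theorem \ref{t1}, its section at each fixed $t$ is Lebesgue null. By Fubini's theorem, its section at almost every $s$ is $|\dd w|$-null.

Next, suppose that there is no gap at $(s,t)$, with constant $R$. Apply (\ref{level}) and (\ref{far}) at level $t$, with $T=2L$ and $h=R\varepsilon$. For $\varepsilon\le R^{-2}$ we get
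\[
|H_s(t\pm\varepsilon)-H_s(t)|\le2L\varepsilon+8R\Lambda\varepsilon/L\le10L\varepsilon .
\]
Therefore
\[
M_s(t)\le10R+10\big(R\Lambda(s,t)\big)^{1/2}+R^2\,\E|X| .
\]
By (\ref{weak}), the integral of $\Lambda(s,t)^{1/2}$ over a bounded interval of $s$-values is bounded uniformly in $t$. Hence $\int_J\Lambda(s,t)^{1/2}|\dd w|(t)<\infty$ for almost every $s$, and (\ref{int}) follows.

Fix such an $s$ and drop it from the notation. By (\ref{int}) and Minkowski's inequality, the integral in the definition of $\psi$ is centred and square integrable. The variable $Xw(U)$ is square integrable too. This is clear if $\kappa<0$, as $w$ is then bounded. Otherwise we may assume $\kappa>0$, and the claim follows from $|w(t)|\le C(t(1-t))^{-\kappa}$ and H\"older's inequality.

\paragraph{\it Part 2: reduction.}
Let $P_n$ denote the sample average, and let $\nu_n=n^{1/2}(P_n-\E)$. Put
\[
k_n(t)=\lfloor(n+1)t\rfloor,\qquad G_n(t)=\frac1n\sum_{k\le k_n(t)}X_{[k:n]},
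\]
and
\[
r_n(t)=n^{1/2}\big(G_n(t)-P_n[X\one\{U\le t\}]\big)+g(t)\,\nu_n[\one\{U\le t\}].
\]
By left-continuity, $w(v)-w(u)=\int(\one\{u\le t\}-\one\{v\le t\})\,\dd w(t)$. Using this with $u=U_{k:n}$ and $v=k/(n+1)$, we obtain the identity
\[
n^{1/2}(\widehat\Pi_w-\Pi_w)=n^{-1/2}\sum_{i=1}^n\psi_i-\int_0^1r_n(t)\,\dd w(t).
\]
It remains to prove that $\int|r_n|\,|\dd w|\to0$ in probability.

\paragraph{\it Part 3: the tails.}
Let $N=\#\{i:U_i\le t\}$, and condition on $N$. Suppose that $j=k_n(t)-N>0$. Then $n(G_n(t)-P_n[X\one\{U\le t\}])$ is the sum of $X_i$ over the $j$ observations whose $U$-values come first to the right of $t$. The conditional mean of the corresponding sum of $|X_i|$ is $\int_t^1\pi(u)\,\dd H(u)$. Here $\pi(u)$ equals $(n-N)/(1-t)$ times the probability that fewer than $j$ of $n-N-1$ independent uniform points on $(t,1)$ fall below $u$. The function $\pi$ is non-increasing and has integral $j$. Since $H(u)-H(t)\le M(t)(u-t)$, integration by parts bounds the conditional mean by $jM(t)$. The case $j<0$ is symmetric.

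We have $|k_n(t)-nt|\le\min\{1,nt,n(1-t)\}\le2(nt(1-t))^{1/2}$. Hence $\E|N-k_n(t)|\le3(nt(1-t))^{1/2}$, and
\[
\E|r_n(t)|\le4M(t)\big(t(1-t)\big)^{1/2}.
\]
By (\ref{int}), the expected integral of $|r_n|$ outside $[\eta,1-\eta]$ tends to zero when $\eta\downarrow0$, uniformly in $n$.

\paragraph{\it Part 4: the middle.}
For $t\in[\eta,1-\eta]$ and large $n$, put $V_n(t)=U_{k_n(t):n}$. Then $\sup_tn^{1/2}|V_n(t)-t|=O_{\P}(1)$. The functions $X\one\{U\le t\}$ and $\one\{U\le t\}$ form Vapnik--Chervonenkis classes with square-integrable envelopes, so their empirical processes are asymptotically equicontinuous (van der Vaart, 1998, Chapter 19). We have $G_n(t)=P_n[X\one\{U\le V_n(t)\}]$ and $k_n(t)/n=P_n[\one\{U\le V_n(t)\}]$. Thus, uniformly in $t$,
\begin{equation}
\label{equi}
\begin{split}
n^{1/2}\big(G_n(t)-P_n[X\one\{U\le t\}]\big)&=n^{1/2}\big(G(V_n(t))-G(t)\big)+o_{\P}(1),\\
n^{1/2}(V_n(t)-t)&=-\nu_n[\one\{U\le t\}]+o_{\P}(1).
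\end{split}
\end{equation}
On the event $\sup_tn^{1/2}|V_n(t)-t|\le b$, it follows that
\[
|r_n(t)|\le b\sup_{0<|u-t|\le bn^{-1/2}}\bigg|\frac{G(u)-G(t)}{u-t}-g(t)\bigg|+\big(1+M(t)\big)o_{\P}(1).
\]
The supremum is at most $2M(t)$ and tends to zero $|\dd w|$-almost everywhere. By (\ref{int}) and dominated convergence, its integral over $[\eta,1-\eta]$ tends to zero. Letting $b\to\infty$ and then $\eta\downarrow0$ finishes the proof of Theorem \ref{t2}.

\paragraph{Proof of Corollary \ref{c1}.}

The first statement is Theorem \ref{t2} with $J=\{p\}$, $r=2$ and $\kappa=-1$, because $(1-p)\psi$ differs from $(X-\theta)\one\{U>p\}$ by a constant.

For the second, put $V^\pm=V_n(p\pm\varepsilon_n)$, so that $|V^\pm-p|=O_{\P}(\varepsilon_n)$. By equicontinuity and $G'(p)=\theta$, the sum of the selected concomitants, divided by $n$, is
\[
G(V^+)-G(V^-)+o_{\P}(n^{-1/2})=\theta(V^+-V^-)+o_{\P}(\varepsilon_n).
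\]
Their number, divided by $n$, is $V^+-V^-+o_{\P}(n^{-1/2})$ and is asymptotic to $2\varepsilon_n$. The ratio therefore converges to $\theta$.

\paragraph{Proof of Theorem \ref{t3}.}

For every null set there is a Lipschitz function on $\mathbb R$ that is differentiable at no point of the set (Zahorski, 1946). Let $\phi$ be such a function for $E_0$, with $\phi(0)=0$ and Lipschitz constant at most $1/2$. The equation
\[
b\big(s+\phi(s)\big)=s-\phi(s)
\]
defines an increasing function $b$ with $b(0)=0$ and difference quotients in $[1/3,3]$. Put $\varrho=1/200$. For $y\in[-2,2]$, let
\[
\P(X=1,\,Y\in\dd y)=\varrho\,\dd y,\qquad \P(X=-1,\,Y\in\dd y)=\varrho\,\dd b(y).
\]
These two parts have total mass at most $0.08$. Place the rest at $(1,10)$ and $(-1,-10)$ in such a way that $\P(Y\le0)=1/2$.

For $|s|<1$ and $|y-\phi(s)|<1/2$, we have
\[
F_s(y)=\tfrac12+\varrho(y-s)+\varrho\,b(y+s),\qquad
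G_s(F_s(y))=\mathrm{const}+\varrho(y-s)-\varrho\,b(y+s).
\]
Hence $Q_s(1/2)=\phi(s)$, and there is no gap. Substituting $y=\tau+\phi(s+\tau)$ gives, for small $\tau$,
\[
G_s(\tfrac12+2\varrho\tau)-G_s(\tfrac12)=2\varrho\big(\phi(s+\tau)-\phi(s)\big).
\]
Thus neither derivative in (\ref{euler}) exists when $s\in E_0$, and $G_s$ is $1/2$-Lipschitz near $1/2$.

Fix $s\in E_0$. Let $\beta=\E[X\mid U>1/2]$, which is at least $0.68$, and put $\gamma_n(z)=n^{1/2}(G(1/2+zn^{-1/2})-G(1/2))$. Relations (\ref{equi}) do not require differentiability, and they give
\[
\tfrac12n^{1/2}(\widehat\Pi_w-\Pi_w)=W_n+\beta Z_n-\gamma_n(Z_n)+o_{\P}(1),
\]
where $W_n=\nu_n[(X-\beta)\one\{U>1/2\}]$ and $Z_n=\nu_n[\one\{U>1/2\}]$. The pair $(W_n,Z_n)$ converges in law to a pair $(W,Z)$ of independent normal variables.

Suppose that the left-hand side has a normal limit. Every subsequence of $\gamma_n$ has a further subsequence converging locally uniformly to a $1/2$-Lipschitz function $\gamma$ with $\gamma(0)=0$. Dividing characteristic functions, we see that $\beta Z-\gamma(Z)$ is normal, with a law that does not depend on the subsequence. The map $z\mapsto\beta z-\gamma(z)$ is increasing, so it is linear, with a slope that does not depend on the subsequence. Hence $\gamma_n(1)$ and $-\gamma_n(-1)$ converge to a common limit. Since $G$ is Lipschitz, it is then differentiable at $1/2$. This contradiction proves Theorem \ref{t3}.

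\paragraph{Proof of Theorem \ref{t5}.}

For $\varphi\in L_1\cap L_2(\mathbb R^d)$, let $\varphi_a$ be the density of the image of the measure $\varphi(x)\dd x$ under $x\mapsto a\cdot x$. Its Fourier transform is $\rho\mapsto\widehat\varphi(\rho a)$. By polar coordinates and Plancherel's theorem,
\begin{equation}
\label{radon}
N_\varphi(a)^2:=\int_{\mathbb R}|\widehat\varphi(\rho a)|^2|\rho|^{d-1}\dd\rho
\quad\text{satisfies}\quad\int_{\mathbb S}N_\varphi(a)^2\dd a=C\|\varphi\|_2^2 .
\end{equation}
Let $d\ge3$ and $N_\varphi(a)<\infty$. Then $\widehat\varphi(\rho a)$ is integrable in $\rho$, so $\varphi_a$ is bounded and continuous. Fourier inversion gives, for all $y$ and $y'$,
\[
|K_h*\varphi_a(y')-\varphi_a(y)|\le C\int_{|\rho|>1/h}|\widehat\varphi(\rho a)|\,\dd\rho+|y'-y|\int_{|\rho|\le1/h}|\rho|\,|\widehat\varphi(\rho a)|\,\dd\rho .
\]
By the Cauchy--Schwarz inequality, the first integral is at most $CN_\varphi(a)h^{(d-2)/2}$, and the second is at most $C(\|\varphi\|_1+N_\varphi(a))h^{-1/2}$. Because the tails of the integral defining $N_\varphi(a)$ vanish, the two integrals are in fact $o(h^{(d-2)/2})$ and $o(h^{-1/2})$. Our bandwidth satisfies $h^{d-2}=1/(nh)$. Therefore
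\begin{equation}
\label{bias}
|K_h*\varphi_a(y')-\varphi_a(y)|\le b_n(a)\,(nh)^{-1/2}\big(1+n^{1/2}|y'-y|\big),
\end{equation}
where $b_n(a)\le C(\|\varphi\|_1+N_\varphi(a))$ and $b_n(a)\to0$.

For almost every $a$, this applies simultaneously to $\varphi=f$, $x_jf$, $x_jx_kf$ and $|x|^3f$, which proves the continuity statements. Fix such an $a$ with $f_a(q)>0$, where $q=q(a)$. Then $\theta=\theta(a)$ exists and equals $(xf)_a(q)/f_a(q)$. The part of the law with $|x|>R$ contributes $O(R^{-3})$ to $f_a$, so there is no gap. Hence, for almost every such $a$, Theorem \ref{t1} identifies $\theta$ with the vector of partial derivatives of $q$. Also, $\widehat q-q=O_{\P}(n^{-1/2})$.

Conditionally on $\widehat q$, the vectors $\xi_i=(\X_i-\theta)K_h(a\cdot\X_i-\widehat q)$, $i\le n$, are independent and identically distributed. Since $((x-\theta)f)_a(q)=0$, bound (\ref{bias}) shows that their conditional mean is $o_{\P}((nh)^{-1/2})$. By boundedness and continuity of the projected densities,
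\[
h\,\E[\xi_1\xi_1^\top\mid\widehat q\,]\stackrel{\P}{\to}\|K\|_2^2f_a(q)\Sigma_a(q),\qquad\E\big[|\xi_1|^3\mid\widehat q\,\big]\le Ch^{-2}.
\]
As $nh\to\infty$, Lyapunov's theorem shows that $(h/n)^{1/2}\sum_i\xi_i$ is asymptotically centred normal with covariance $\|K\|_2^2f_a(q)\Sigma_a(q)$. The denominator in (\ref{kernel}), divided by $n$, has conditional variance $O(1/(nh))$, and so it converges to $f_a(q)$ by (\ref{bias}). Since $(nh)^{1/2}=n^{(d-2)/(2d-2)}$, Theorem \ref{t5} follows.

\paragraph{Proof of Theorem \ref{t4}.}

For $f\in\mathcal F_B$ and every $a$, we have $c(1-y^2)^{(d-1)/2}\le f_a(y)\le C$ on $(-1,1)$. Hence $|q(a)|\le1-c$, and the cdf $F_a$ of $a\cdot\X$ satisfies
\begin{equation}
\label{grow}
|F_a(y)-p|\ge c\,|y-q(a)|\quad\text{for }|y|\le1 .
\end{equation}

\paragraph{\it Part 1: upper bound.}
For $d=2$ the zero estimator suffices, so let $d\ge3$. As $F_a(\widehat q)$ is a uniform order statistic, (\ref{grow}) gives $\E(\widehat q-q)^2\le C/n$. Let $\widehat m$ and $\widehat f$ be the numerator and denominator in (\ref{kernel}), each divided by $n$. Their conditional variances given $\widehat q$ are at most $C/(nh)$. By (\ref{bias}) and (\ref{radon}),
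\[
\int_{\mathbb S}\E\Big[|\widehat m-(xf)_a(q)|^2+|\widehat f-f_a(q)|^2\Big]\dd a\le\frac{C}{nh}.
\]
We have $f_a(q)\ge c$ and $|\theta(a)|\le1$. Distinguishing whether $|\widehat f-f_a(q)|$ exceeds $f_a(q)/2$, we see that the error of the projected estimator is at most $C(|\widehat m-(xf)_a(q)|+|\widehat f-f_a(q)|)$. This proves the upper bound.

\paragraph{\it Part 2: a family of densities.}
We use a hypercube of perturbations, as in Assouad's method. They live on thin cones with a common vertex, through which the relevant quantile hyperplanes pass.

Let $v_d$ be the volume of the unit ball in $\mathbb R^d$. Let $f_0$ be the sum of two parts. The first is the constant $\alpha=2\min\{p,1-p\}/v_d$ on the unit ball. The second spreads the remaining mass $|1-2p|$ uniformly over the ball of radius $1/8$ centred at $e_1/2$ if $p\le1/2$, and at $-e_1/2$ otherwise. Consider the set $\mathcal C$ of portfolios
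\[
a=(\omega\cos\beta,\ \sin\beta),\qquad \omega\in\mathbb R^{d-1},\quad|\omega|=1,\quad|\omega-e_1|<1/10,\quad|\beta|<1/10 .
\]
For $a\in\mathcal C$, the small ball lies outside $\{|a\cdot x|\le1/4\}$. Hence the $p$-quantile of $a\cdot\X$ under $f_0$ is zero, and for $|y|<1/4$,
\begin{equation}
\label{base}
(f_0)_a(y)=\alpha v_{d-1}(1-y^2)^{(d-1)/2},\qquad (x_df_0)_a(y)=y\sin\beta\,(f_0)_a(y).
\end{equation}

Fix a smooth non-zero function $\chi$ supported in $(1/4,1/2)$, with $0\le\chi\le1$. Fix also a smooth non-zero radial function $\zeta$ on $\mathbb R^{d-1}$, supported in $\{|u|<1/2\}$, with $|\zeta|\le1$ and $\int\zeta=0$. Let $\bar\zeta$ be the one-dimensional marginal of $\zeta$. It is supported in $(-1/2,1/2)$ and has integral zero. It is not identically zero, because $\zeta$ is radial.

Write $x=(x',x_d)$. For large $\lambda$, and for $j\in\mathbb Z^{d-1}$ with $|j|\le\lambda/20$, put
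\[
\phi_j(x)=\chi(x_d)\,\zeta(\lambda x'/x_d-j).
\]
These functions have integral zero and disjoint supports, which lie in the unit ball and have volume $O(\lambda^{1-d})$. For signs $\epsilon_j=\pm1$ and $0<\eta\le1/2$, the density
\[
f=f_0+\eta\alpha\sum_j\epsilon_j\phi_j
\]
belongs to $\mathcal F_{B_0}$ for a suitable $B_0=B_0(d,p)$. We take the signs independent and uniformly distributed, and write $\|\cdot\|$ for the root mean square over them. The constants below do not depend on $\eta$, $\lambda$, or $a\in\mathcal C$.

\paragraph{\it Part 3: linearization.}
Put $z_j=-\lambda\tan\beta-\omega\cdot j$. The substitution $x=t(v,1)$ gives, for $k=0,1$,
\begin{equation}
\label{slice}
(x_d^k\phi_j)_a(y)=\frac{\lambda^{2-d}}{\cos\beta}\int t^{d-2+k}\chi(t)\,\bar\zeta\Big(z_j+\frac{\lambda y}{t\cos\beta}\Big)\dd t
\end{equation}
and
\[
\int_{a\cdot x\le0}\phi_j(x)\,\dd x=\lambda^{1-d}\int t^{d-1}\chi(t)\,\dd t\int_{-\infty}^{z_j}\bar\zeta(z)\,\dd z .
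\]
The last expression vanishes unless $|z_j|<1/2$. Any interval of unit length contains $z_j$ for at most $C\lambda^{d-2}$ indices $j$, because the first coordinate of $\omega$ is close to $1$. This has two consequences.

First, $|F_a(0)-p|\le C\eta/\lambda$ and $\|F_a(0)-p\|\le C\eta\lambda^{-d/2}$. By (\ref{grow}), the quantile $q=q(a)$ satisfies
\begin{equation}
\label{qq}
|q|\le C\eta/\lambda,\qquad\|q\|\le C\eta\lambda^{-d/2}.
\end{equation}

Second, the function $(x_d^k(f-f_0))_a$ is bounded by $C\eta$ and is Lipschitz with constant $C\eta\lambda$.

The last coordinate of $\theta(a)$ is $\theta_d(a)=(x_df)_a(q)/f_a(q)$. Define
\[
\Theta(a)=\frac{(x_df)_a(0)}{\alpha v_{d-1}}=\frac{\eta\lambda^{2-d}\int t^{d-1}\chi(t)\,\dd t}{v_{d-1}\cos\beta}\sum_j\epsilon_j\bar\zeta(z_j),
\]
where we have used (\ref{base}) and (\ref{slice}). Then $\|\Theta(a)\|\le C\eta\lambda^{1-d/2}$. We also have $f_a(q)\ge c$, $f_a(q)=\alpha v_{d-1}+O(\eta)$, and
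\[
|(x_df)_a(q)-(x_df)_a(0)|\le C(1+\eta\lambda)|q| .
\]
With (\ref{qq}), this yields
\begin{equation}
\label{rem}
\|\theta_d(a)-\Theta(a)\|\le C\eta\,(\eta+1/\lambda)\,\lambda^{1-d/2}.
\end{equation}

\paragraph{\it Part 4: lower bound.}
Choose $\lambda=(C_1n)^{1/(d-1)}$, with $C_1$ so large that, for each $j$, the support of $\phi_j$ contains none of the $2n$ observations with probability at least $1/2$. The likelihood factorizes over $j$, so the signs are independent given the sample. If the support of $\phi_j$ contains no observation, the conditional variance of $\epsilon_j$ is $1$. Therefore, for every estimator $T$ with last coordinate $T_d$, and with the expectation taken over both the signs and the sample,
\[
\E\big(T_d(a)-\Theta(a)\big)^2\ge c\,\eta^2\lambda^{4-2d}\sum_j\bar\zeta(z_j)^2 .
\]
For fixed $\omega$ and $j$, as $\beta$ runs through $(-1/10,1/10)$, the point $z_j$ sweeps the support of $\bar\zeta$ at speed at most $2\lambda$. Hence $\int_{\mathcal C}\bar\zeta(z_j)^2\dd a\ge c/\lambda$. There are at least $c\lambda^{d-1}$ indices $j$, so
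\[
\int_{\mathcal C}\E\big(T_d(a)-\Theta(a)\big)^2\dd a\ge c\,\eta^2\lambda^{2-d}.
\]
By (\ref{rem}) and the triangle inequality,
\[
\bigg(\int_{\mathcal C}\E\big(T_d(a)-\theta_d(a)\big)^2\dd a\bigg)^{1/2}\ge\eta\,(c-C\eta-C/\lambda)\,\lambda^{1-d/2}.
\]
Fix $\eta$ small enough. For large $n$, the average risk over our family, and hence the maximal risk, is at least $c\lambda^{2-d}\ge c\,n^{-(d-2)/(d-1)}$. This completes the proof of Theorem \ref{t4}.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Asimit, A.V., Peng, L., Wang, R. and Yu, A. (2019). An efficient approach to quantile capital allocation and sensitivity analysis. \emph{Mathematical Finance}, 29, 1131--1156.
\item Bhattacharya, P.K. (1974). Convergence of sample paths of normalized sums of induced order statistics. \emph{Annals of Statistics}, 2, 1034--1039.
\item Dey, T.K. (1998). Improved bounds for planar $k$-sets and related problems. \emph{Discrete and Computational Geometry}, 19, 373--382.
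\item Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.
\item Feng, K., Hong, H. and Nekipelov, D. (2024). Statistical inference of optimal allocations I: regularities and their implications. arXiv:2403.18248.
\item Furman, E. and Zitikis, R. (2008). Weighted risk capital allocations. \emph{Insurance: Mathematics and Economics}, 43, 263--269.
\item Gouri\'eroux, C., Laurent, J.P. and Scaillet, O. (2000). Sensitivity analysis of values at risk. \emph{Journal of Empirical Finance}, 7, 225--245.
\item Gribkova, N.V., Su, J. and Zitikis, R. (2022). Inference for the tail conditional allocation: large sample properties, insurance risk assessment, and compound sums of concomitants. \emph{Insurance: Mathematics and Economics}, 107, 199--222.
\item Gribkova, N.V., Su, J. and Zitikis, R. (2023). Estimating the VaR-induced Euler allocation rule. \emph{ASTIN Bulletin}, 53, 619--635.
\item Gribkova, N. and Zitikis, R. (2017). Weighted allocations, their concomitant-based estimators, and asymptotics. arXiv:1710.03305.
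\item Hong, L.J. (2009). Estimating quantile sensitivities. \emph{Operations Research}, 57, 118--130.
\item Lov\'asz, L. (1971). On the number of halving lines. \emph{Annales Universitatis Scientiarum Budapestinensis, Sectio Mathematica}, 14, 107--108.
\item Mattila, P. (2015). \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge University Press.
\item Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography}. Wiley.
\item R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139, 3921--3927.
\item Stigler, S.M. (1973). The asymptotic distribution of the trimmed mean. \emph{Annals of Statistics}, 1, 472--477.
\item Tasche, D. (2000). Conditional expectation as quantile derivative. arXiv:math/0104190.
\item Tasche, D. (2008). Capital allocation to business units and sub-portfolios: the Euler principle. arXiv:0708.2542.
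\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Yang, S.S. (1981). Linear combinations of concomitants of order statistics with application to testing and estimation. \emph{Annals of the Institute of Statistical Mathematics}, 33, 463--470.
\item Zahorski, Z. (1946). Sur l'ensemble des points de non-d\'erivabilit\'e d'une fonction continue. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 74, 147--178.
\end{list}

\end{document}
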